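# BORROWED TOKENS: THE SUSTAINED RATE OF DISTRIBUTION MODIFICATION IN MULTI-DRAFT SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several sequence-level verifiers for speculative decoding, including MDSeq, accept extra tokens and remain lossless by modifying the target of later iterations. Their guarantees cover one iteration, although the modifications compound. We determine the rate these verifiers sustain over many iterations when drafts are long and the drafter is accurate. The rate, in nats of KL divergence per target call, is the positive part of an explicit quantity $\Delta$. When $\Delta<0$, decoding stalls: in the limit, total progress stays bounded however many iterations are run. For MDSeq with $K$ drafts and division factor $\rho>1$, we obtain $\Delta=c(1+\ln\rho)+\ln(1-c)$, where $c=1-(1-1/\rho)^K$. The factor $\rho^*$ in MDSeq's near-optimality theorem stalls for every $K$, whereas $\rho=K/\ln\ln K$ sustains $(1-o(1))\ln K$. We also prove a sharp ceiling of $\ln(1+K/e)$ for a general family of such verifiers.

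## 1 INTRODUCTION

Speculative decoding (SD) uses one call to a target model to check several tokens proposed by a cheap drafter (Chen et al., 2023; Leviathan et al., 2023). More tokens survive when several drafts are proposed (Sun et al., 2023), or when whole blocks are verified jointly (Sun et al., 2024).

A further gain comes from *distribution modification*. Greedy block verification (Sun et al., 2024), SpecTr-GBV (Lin et al., 2026) and MDSeq (Anonymous, 2027) replace the target by a residual distribution after each rejection. This lets MDSeq come within a factor $1-1/e$ of a universal bound on the acceptance length of one iteration.

The next iteration, however, must verify against the residual, and it leaves a residual of that residual. Sun et al. (2024) pointed out that this affects later iterations, and measured a loss for their single-draft greedy rule. To our knowledge, the cumulative effect has not been computed. We therefore ask: **which division factors give an acceptance length that can be sustained, and at what rate?**

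Our contributions are:

- **An exact rate.** We compute the sustained rate of verifiers whose acceptance probability is a regular function of the likelihood ratio. The models may depend arbitrarily on context.
- **A phase transition.** MDSeq has a critical division factor below which it stalls. With two drafts, every fixed factor in $(1,2]$ stalls, and $\rho^*$ stalls with any number of drafts.
- **A sharp upper bound.** No verifier in this family sustains more than $\ln(1+K/e)$. It therefore takes at least five drafts to match block verification with one draft and no modification. A retuned MDSeq attains the bound to first order.

## 2 PRELIMINARY

### 2.1 Speculative Decoding with an Accurate Drafter

Let $p$ be the drafter and $q$ the target, over a finite vocabulary. For a string $v$ and a token $y$, write

$$Z(v)=\frac{q(v)}{p(v)},\qquad r(y\mid v)=\frac{q(y\mid v)}{p(y\mid v)},\qquad d(v)=\mathrm{KL}\big(q(\cdot\mid v)\,\|\,p(\cdot\mid v)\big).$$

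Each iteration makes one target call and emits $\tau$ accepted tokens and one more token. Let $Y^t$ be the first $t$ output tokens, and let $T_m$ be the output length after $m$ iterations. We measure *progress* by $C_{T_m}$, where

$$C_t=\sum_{i<t}d(Y^i).$$

If $d$ is a constant $D$, then $C_{T_m}=DT_m$. A rate of $\lambda$ then means $\lambda/D$ tokens per call.

**Assumption 1 (Accurate drafter).** *The drafter has full support, $|r(y\mid v)-1|\le\varepsilon\le1/2$ for all $v,y$, and $d_{\min}=\inf_v d(v)>0$.*

This assumption holds throughout, and limits as $\varepsilon\to0$ are uniform over such pairs. Drafts have no length cap unless stated otherwise. Lemma 4 extends every limit at fixed $m$ to a draft length $L$ with $Ld_{\min}\to\infty$.

### 2.2 Sequence-Level Verification

For $K$ drafts and division factor $\rho$, put

$$\beta=\sum_y\min\{q(y)/\rho,\,p(y)\},\qquad c=\frac{1-(1-\beta)^K}{\rho\beta}.\tag{1}$$

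The prefix accepted by MDSeq begins with a given nonempty $v$ with probability $p(v)\,c\min\{Z(v),\rho\}$ (Anonymous, 2027, Lemma 6). The smallest valid factor $\rho^*$ solves $c=1$. It depends on the current target, so it is recomputed in each iteration. For $K=1$, this is greedy block verification.

Ordinary block verification leaves the target unchanged. It keeps the first $t$ draft tokens with conditional probability $w_t=\min\{1,w_{t-1}r_t\}$, where $w_0=1$ and $r_t$ is the ratio of the $t$-th token (Sun et al., 2024).

## 3 PROBLEM FORMULATION FOR REPEATED DISTRIBUTION MODIFICATION

We first isolate the structure shared by the verifiers that modify their target.

**Definition 1 (Ratio verifier).** *A profile is a bounded, concave, nondecreasing function $a$ with $0\le a(z)\le z$. Put $R(z)=z-a(z)$. Let $Z$ be the ratio of the current target to $p$, measured from the current prefix. In an iteration with profile $a$, the accepted prefix begins with each nonempty $v$ with probability $p(v)a(Z(v))$. The correction token is drawn from*

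$$q_{\rm new}(y\mid v)=\frac{p(y\mid v)R(Z(vy))}{\bar R(v)},\qquad \bar R(v)=\sum_y p(y\mid v)R(Z(vy)),\tag{2}$$

*and $q_{\rm new}$ is the next target. Conditionals with $\bar R(v)=0$ are left unchanged.*

With a cap $L$, these rules apply to the next $L$ positions only. For $a(z)=c\min\{z,\rho\}$, Eq. 2 is MDSeq's residual and its Algorithm 2. SpecTr-GBV specifies the profile with $R(z)=z(1-1/z)_+^K$. Our statements about it concern that law, whichever sampling procedure realizes it.

**Definition 2 (Regular profile).** *A profile is regular if*

$$a(z)=\mathbb E\big[\min\{z,u\}\mathbf 1\{u>1\}\big]$$

*for a random mark $u\ge1$ with $\mathbb Eu<\infty$ and $\mathbb E[R(u)^{-\alpha}]<\infty$ for some $\alpha>0$.*

**Definition 3 (Sustained rate).** *A verifier sustains rate $\lambda$ if*

$$\lim_{m\to\infty}\ \limsup_{\varepsilon\to0}\ \big|\mathbb EC_{T_m}/m-\lambda\big|=0.$$

*It stalls if $\sup_m\limsup_{\varepsilon\to0}\mathbb EC_{T_m}<\infty$.*

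A string $v$ begins one of $K$ drafts with probability at most $Kp(v)$. Thus $K$ drafts impose $a\le K$.

**Theorem 1 (Upper bound on the sustained rate).** *The largest rate sustained by a regular profile with $a\le K$ is exactly $\ln(1+K/e)$.*

The proof is in Appendix D. The maximum is over profiles, and we do not claim that $K$ independent drafts realize the maximizer.

## 4 METHODOLOGY

### 4.1 Unrolling the Modifications

Let $Z^{(j)}_t$ be the likelihood ratio of the $j$-th target along the output. Eq. 2 gives

$$R(Z^{(j)}_t)=M_j(t)\,Z^{(j+1)}_t,$$

where $M_j(t)$ collects the normalizing constants and increases to a limit $M_j$. Since $R(z)$ differs from $z$ by a bounded amount, the original ratio after $m$ iterations is at most a constant times

$$1+M_1+M_1M_2+\dots+M_1\cdots M_m.$$

Progress is therefore governed by the drift of $\sum_j\ln M_j$.

The difficulty is that each $M_j$ depends on the entire future output. We split $\ln M_j$, up to a vanishing error, into two terms. The first is i.i.d. The second is a martingale difference once the whole output is revealed *before* any iteration boundary. Each sum then concentrates in its own filtration.

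### 4.2 Theoretical Analysis

**Theorem 2 (Exact sustained rate).** *For a regular profile, let*

$$\Delta=\Pr(u>1)+\mathbb E\ln R(u).$$

*There is a constant $B$, depending only on the profile, such that for every $m\ge1$,*

$$\limsup_{\varepsilon\to0}\ \mathbb E\big|C_{T_m}-m\Delta_+\big|\le B\sqrt m.$$

*Thus the sustained rate is $\Delta_+=\max\{\Delta,0\}$. If $\Delta<0$, the verifier stalls.*

The proof is in Appendix C.

**Corollary 1 (Phase transition).** *MDSeq with a fixed factor $\rho>1$ satisfies Theorem 2 with*

$$\Delta=c(1+\ln\rho)+\ln(1-c),\qquad c=1-(1-1/\rho)^K.$$

1. *The sign of $\Delta$ changes once, from negative to positive, at a critical factor $\rho_c(K)$.*
2. *We have $\rho_c(2)>2$, and $\rho_c(K)<K$ for $K\ge3$. As $K\to\infty$, $\rho_c(K)\sim K/\ln K$.*
3. *The factor $\rho=K/\ln\ln K$ sustains $\ln K-\ln\ln K-\ln\ln\ln K+o(1)$.*

*For $K\ge2$, the SpecTr-GBV profile has $\Delta=H_K-2-1/(K-1)$, where $H_K=\sum_{i\le K}1/i$. It stalls exactly when $K\le4$.*

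The profile at $\rho^*$ is not regular, since $R$ vanishes at its mark. For it we obtain a bound that needs no limit.

**Theorem 3 (The factor $\rho^*$ stalls).** *Let $\bar K=\min\{K,1/\inf_{v,y}p(y\mid v)\}$. There is an absolute constant $B$ such that MDSeq with $\rho^*$ satisfies, for all $m$, $K$ and $\varepsilon$,*

$$\mathbb EC_{T_m}\le B\big(1+m\bar K\varepsilon\ln(1/\varepsilon)\big).$$

*For each fixed $m\ge1$ and $K$, moreover, $\mathbb EC_{T_m}\to2$ as $\varepsilon\to0$.*

The proof is in Appendix E. For comparison, Appendix F establishes the one-iteration values.

**Proposition 1 (First iteration).** *As $\varepsilon\to0$, $\mathbb EC_{T_1}$ tends to $\mathbb E[(2+\ln u)\mathbf 1\{u>1\}]$ for a regular profile, and to $2$ for MDSeq with $\rho^*$. Every iteration of ordinary block verification has expected progress in $[1,1+\varepsilon]$.*

To read these results in tokens, fix a context-independent drafter and a context-independent target with $D\asymp\varepsilon^2$. MDSeq with $\rho^*$ emits $\Theta(\varepsilon^{-2})$ tokens in its first iteration. Its long-run average is only $O(\varepsilon^{-1}\ln(1/\varepsilon))$, uniformly in $K$. Token-level verification with one draft already gives $\Theta(\varepsilon^{-1})$.

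**Remark 1 (Comparison with prior work).** The existing guarantees compare an iteration with the optimum for its *current* target, which earlier iterations have made harder. For example, the last steps of the proof of MDSeq's Theorem 3 apply unconditionally to $\rho=K$. With $K=\rho=2$, every iteration thus achieves at least $3/4$ of its optimum, and yet decoding stalls.

**Remark 2 (Scope).** Theorems 1 and 2 let $\varepsilon\to0$ before $m\to\infty$, and we do not prove that the limits commute. Our results concern long drafts and do not contradict speedups measured at $L=5$. Appendix A gives an exact calculation at $L=2$, where about 95% of MDSeq's first-iteration advantage over SpecTr disappears.

## 5 NUMERICAL COMPARISON

Table 1 evaluates the closed forms above; we ran no language-model experiments. SpecTr-GBV has the best first iteration in every column, but MDSeq with $\rho=K$ sustains more at $K=3,5,10$.

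Table 1: First-iteration progress / sustained rate. Single-draft block verification gives 1 / 1.

| Verifier | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| MDSeq, $\rho^*$ | 2.00 / 0 | 2.00 / 0 | 2.00 / 0 | 2.00 / 0 |
| MDSeq, $\rho=K$ | 2.02 / 0 | 2.18 / 0.26 | 2.43 / 0.64 | 2.80 / 1.10 |
| SpecTr-GBV profile | 2.50 / 0 | 2.83 / 0 | 3.28 / 0.03 | 3.93 / 0.82 |
| Bound of Theorem 1 | – / 0.55 | – / 0.74 | – / 1.04 | – / 1.54 |

## 6 RELATED WORK

**Sequence-level verification.** Sun et al. (2024) introduced distribution modification and proved block verification optimal among single-draft verifiers that avoid it. Thomas et al. (2026) study multiple drafts with an unchanged target. Lin et al. (2026) and Anonymous (2027) combine multiple drafts with modification and analyze one iteration.

**Cost over many iterations.** Yin et al. (2024) count the rejections of token-level verification. Pan (2026) obtains logarithmic rates for draft trees and lists. Zhao & Cai (2026) show that training a drafter one block at a time can be suboptimal across rounds. These analyses keep the target fixed.

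**Probabilistic tools.** The posterior formula in Lemma 3 is a discrete version of Meyer's multiplicative systems for random times (see Li & Rutkowski, 2012). Our marks reflect the link between call prices and last passage times (Madan et al., 2008). The drift criterion for sums of random products is classical for i.i.d. factors (Kesten, 1973; Vervaat, 1979).

## 7 CONCLUSION

For long and accurate drafts, one explicit quantity determines what repeated distribution modification sustains. It reveals a stalled phase that one-iteration guarantees cannot detect, and it favors division factors well above the smallest valid one. The rate when $Ld_{\min}$ stays bounded remains open.

## A A TOY EXAMPLE OVER MANY ITERATIONS

We continue the example of Anonymous (2027), in which $K=L=2$, $p(b)=q(a)=1/3$ and $p(a)=q(b)=2/3$.

**Original target.** Their calculation gives $\rho^*=s:=(5+\sqrt{13})/6$ and a mean output of $(4s+17)/9\approx2.5263$ tokens. With probability $(2-s)/3$ nothing is accepted, and the next target has its first token forced to $b$. Otherwise the next target is the original one.

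**Modified target.** Now $\beta=1/3$ and $\rho^*=5/3$. The accepted masses of $b$, $ba$ and $bb$ are $5/9$, $1/3$ and $5/27$, so the mean output is $56/27$. With probability $4/9$ nothing is accepted. The mass of $ba$ is exhausted, so the same modified target then recurs. Otherwise the original target returns.

**Long-run average.** The stationary weights of these two states are proportional to $5$ and $6-3s$. The mean output per call is therefore

$$\frac{197-36s}{99-27s}\approx2.4117.$$

SpecTr emits about $2.4055$ tokens on average in every iteration. The advantage falls from $0.121$ to $0.006$.

## B AUXILIARY LEMMAS

Let $q_j$ be the target of iteration $j$, with $q_1=q$, and let $r_j=q_j/p$ denote its next-token ratio. Put $T_0=0$ and

$$Z^{(j)}_t=\prod_{i=T_{j-1}+1}^{t}r_j(Y_i\mid Y^{i-1}),\qquad Z_t=Z^{(1)}_t,\qquad I_j=\inf_{t\ge T_{j-1}}Z^{(j)}_t.$$

Let $\mathcal G_j$ record the tokens and boundaries of the first $j-1$ iterations. In this appendix the profile may depend on $\mathcal G_j$, provided it is bounded by a constant $A\ge1$.

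The function $R$ is convex, nondecreasing and 1-Lipschitz, and $\bar R(v)\ge R(Z(v))$. By Definition 1, the accepted prefix equals a nonempty $v$ with probability

$$p(v)\big(\bar R(v)-R(Z(v))\big).\tag{3}$$

It is empty with probability $\bar R(\emptyset)$.

With $\phi(r)=r\ln r-r+1$, we have $d=\mathbb E_p\phi(r)$. On $[1/2,3/2]$,

$$\tfrac13r\ln^2r\le\tfrac13(r-1)^2\le\phi(r)\le(r-1)^2\le5(\sqrt r-1)^2.\tag{4}$$

**Lemma 1 (Basic properties).** *At every context, $\mathbb E_p\sqrt{r_j}\le1-d/10$. Given $\mathcal G_j$:*

1. *$\Pr(C_{T_j}-C_{T_{j-1}}>x+1)\le\sqrt A\,e^{-x/10}$ for $x>0$, with or without a cap.*
2. *The remaining output has law $q_j$.*
3. *$Z^{(j)}_t\to\infty$ almost surely, and $\Pr(I_j\le x)\le x$.*

*Proof.* At each context, $r_j=r\,g(r)$ for a nonnegative nondecreasing $g$. This follows by induction from Eq. 2, because $R(z)/z$ is nondecreasing. Chebyshev's association inequality gives $\mathbb E_{q_j}r^{-1/2}\le\mathbb E_qr^{-1/2}=\mathbb E_p\sqrt r$. By Cauchy–Schwarz and Eq. 4,

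$$\mathbb E_p\sqrt{r_j}\le\big(\mathbb E_{q_j}r^{-1/2}\cdot\mathbb E_p\sqrt r\big)^{1/2}\le\mathbb E_p\sqrt r=1-\tfrac12\mathbb E_p(\sqrt r-1)^2\le1-d/10.$$

For part 1, stop a draft at the bounded time $\sigma$ when its accumulated divergence first reaches $x$. Since $d\le1$, the event requires acceptance through $\sigma$. By optional stopping, its probability is at most

$$\mathbb E_p\,a(Z^{(j)}_\sigma)\le\sqrt A\,\mathbb E_p\sqrt{Z^{(j)}_\sigma}\le\sqrt A\,e^{-x/10}.$$

For part 2, we use the validity argument of Sun et al. (2024) and Anonymous (2027). Run one iteration and continue with $q_{j+1}$. Suppose the output begins with $v$ with probability $q_j(v)$. Then it does so with $\tau\le|v|$ with probability $p(v)\bar R(v)$. Hence

$$\Pr(\text{output begins with }vy,\ \tau\le|v|)=p(vy)R(Z(vy)).\tag{5}$$

Adding the accepted mass gives $q_j(vy)$, which completes an induction on $|v|$. Repeating this $n$ times covers the next $n$ tokens of the actual decoder.

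For part 3, $\mathbb E[(Z^{(j)}_t)^{-1/2}]$ decays geometrically by the first claim, so $Z^{(j)}_t\to\infty$. Ville's inequality for the supermartingale $1/Z^{(j)}_t$ bounds $I_j$. □

By part 1, $\mathbb EC_{T_m}^2$ is bounded in terms of $m$ and $A$. Thus, at fixed $m$, events of vanishing probability contribute $o(1)$ to $\mathbb EC_{T_m}$.

**Lemma 2 (Progress and likelihood).** *For $0<\theta\le1/2$, the variable $\xi_\theta=\sup_t(|\ln Z_t-C_t|-\theta C_t)$ has $\mathbb E\xi_\theta\le6/\theta$.*

*Proof.* The martingale $\ln Z_t-C_t$ has increments bounded by $1$. By Eq. 4, their conditional variances are at most $3d$. Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes $\exp\big(\frac\theta3[\pm(\ln Z_t-C_t)-\theta C_t]\big)$ are supermartingales. Ville's inequality gives $\Pr(\xi_\theta>x)\le2e^{-\theta x/3}$. □

Write $\bar R^{(j)}_t$ for the normalizer of iteration $j$ at $Y^t$. With $0/0=0$, define

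$$F_j(s)=\prod_{t\ge s}\frac{R(Z^{(j)}_t)}{\bar R^{(j)}_t},\qquad M_j(t)=R(Z^{(j)}_{T_j})\prod_{i=T_j}^{t-1}\frac{\bar R^{(j)}_i}{R(Z^{(j)}_i)}.$$

By Eq. 5, $R(Z^{(j)}_t)>0$ for all $t\ge T_j$ almost surely. Thus $M_j(t)$ increases to $M_j=R(Z^{(j)}_{T_j})/F_j(T_j)$. Put $S_k=\sum_{j\le k}\ln M_j$.

**Lemma 3 (Factorization).** *Given $\mathcal G_j$ and the entire output $Y$, we have $\Pr(T_j\le s)=F_j(s)$ for $s>T_{j-1}$. Moreover,*

$$R(Z^{(j)}_t)=M_j(t)Z^{(j+1)}_t\quad(t\ge T_j),\tag{6}$$

$$Z_{T_m}\le A\sum_{k=0}^me^{S_k},\qquad \mathbb E\big[e^{S_m}/Z_{T_m}\big]\le1.\tag{7}$$

*Proof.* Apply Eq. 5 through position $s$ and Eq. 2 from there to position $n$. Dividing by the $q_j$-probability of the path gives

$$\Pr(T_j\le s\mid\mathcal G_j,Y^n)=\frac{R(Z^{(j)}_n)}{Z^{(j)}_n}\prod_{t=s}^{n-1}\frac{R(Z^{(j)}_t)}{\bar R^{(j)}_t}.$$

The first factor tends to $1$ by Lemma 1, which proves the first claim. Eq. 6 is the product of the ratios in Eq. 2. It implies

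$$M_j(t)Z^{(j+1)}_t\le Z^{(j)}_t\le A+M_jZ^{(j+1)}_t.$$

Iterating the upper bound at $t=T_m$, where $Z^{(m+1)}_t=1$, gives the first part of Eq. 7. The lower bound gives $\prod_{j\le m}M_j(t)\le Z_t/Z^{(m+1)}_t$. Given $\mathcal G_{m+1}$, the right side has mean at most $Z_{T_m}$. Monotone convergence finishes the proof. □

**Lemma 4 (Finite draft length).** *Fix $m$ and $A$. For a fixed profile or for MDSeq, the capped and uncapped decoders can be coupled so that their values of $C_{T_m}$ differ by $o(1)$ in mean absolute value as $Ld_{\min}\to\infty$.*

*Proof.* The probability of an iteration outcome ending by position $L$ depends only on conditionals up to that position. So do the modified conditionals up to that position. By induction, the decoders can be coupled to agree whenever the uncapped one has $T_m\le L$. The remaining event has probability at most $\mathbb EC_{T_m}/(Ld_{\min})\to0$, and both second moments are bounded. □

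## C PROOF OF THEOREM 2

Fix $m$ and any sequence of model pairs with $\varepsilon\to0$. In Steps 1–3, limits are in probability. The constant $B$ depends only on the profile and may change between lines.

**Step 1: Independent marks.** Within iteration $j$, put

$$k_u(v)=\min\{Z(v),u\}-\sum_yp(y\mid v)\min\{Z(vy),u\}\ge0.$$

For $u>1$, the sum $\sum_vp(v)k_u(v)$ telescopes to $1$, because $\mathbb E_p\min\{Z_n,u\}\to0$ by Lemma 1.

Draw a fresh mark $u_j$. If $u_j=1$, accept nothing. Otherwise accept $v$ with probability $p(v)k_{u_j}(v)$. Averaging over the mark recovers Eq. 3. We may therefore attach i.i.d. marks to the iterations without changing the decoder's law.

The mark lies between the least and greatest values of $Z(vy)$ at the accepted prefix $v$. For $u_j>1$, this is necessary for $k_{u_j}(v)>0$. For $u_j=1$, it holds because those values average to $Z(\emptyset)=1$.

**Step 2: The ratios stay close to one.** Put

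$$\varepsilon_j=\sup_{t\ge T_{j-1}}\max_y|r_j(y\mid Y^t)-1|.$$

We show by induction that $\varepsilon_j\to0$. This holds for $j=1$.

Suppose it holds for $j$. By Step 1, $Z(v)$ and every $Z(vy)$ at the accepted prefix are within a factor $(1+\varepsilon_j)/(1-\varepsilon_j)$ of $u_j$, once $\varepsilon_j<1$. The mark has a fixed law, $R(u_j)>0$, and $R$ is Lipschitz. Hence

$$\frac{R(Z^{(j)}_{T_j})}{R(u_j)}\to1,\qquad\frac{R(Z^{(j)}_{T_j-1})}{R(u_j)}\to1,\qquad\frac{\bar R^{(j)}_{T_j-1}}{R(u_j)}\to1.\tag{8}$$

Consider a context with ratio $z$, where $R(z)>0$ and $|r_j-1|\le\eta$. The values $R(zr_j)$ lie within $2\eta z$ of their mean, which is at least $R(z)$. Thus

$$|r_{j+1}-1|\le2\eta\,z/R(z)\le2\eta\big(1+A/R(z)\big).\tag{9}$$

By Eq. 6, $R(Z^{(j)}_t)\ge R(Z^{(j)}_{T_j})I_{j+1}$ for all $t\ge T_j$. The reciprocal of this lower bound is tight, by Eq. 8 and Lemma 1. Hence $\varepsilon_{j+1}\to0$.

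**Step 3: Decomposition.** Draw $U_j$ uniformly from $(F_j(T_j-1),F_j(T_j)]$, with the convention $F_j(T_{j-1})=0$. Let $\mathcal H_j$ be generated by the entire output and $(T_i,U_i)_{i<j}$. By Lemma 3, $U_j$ is uniform on $(0,1)$ given $\mathcal H_j$.

The number $f_j=F_j(T_{j-1}+1)$ is $\mathcal H_j$-measurable, and $U_j>f_j$ exactly when $\tau_j\ge1$. Define

$$G_j=\ln R(u_j)+\mathbf 1\{u_j>1\},\qquad N_j=-\ln\max\{U_j,f_j\}-\mathbf 1\{U_j>f_j\}.$$

The $G_j$ are i.i.d. with mean $\Delta$. By regularity and $R(u)\le u$, they have exponential moments near zero. Also $|N_j|\le1-\ln U_j$, and

$$\mathbb E[N_j\mid\mathcal H_j]=-f_j\ln f_j-\int_{f_j}^1\ln x\,dx-(1-f_j)=0.$$

If $\tau_j=0$, then $F_j(T_j)=\max\{U_j,f_j\}$. If $\tau_j\ge1$, then $\max\{U_j,f_j\}=U_j$, and Eq. 8 gives

$$1\le\frac{F_j(T_j)}{U_j}\le\frac{\bar R^{(j)}_{T_j-1}}{R(Z^{(j)}_{T_j-1})}\to1.$$

Finally, $\mathbf 1\{\tau_j\ge1\}=\mathbf 1\{u_j>1\}$ unless $1<u_j\le1+\varepsilon_j$, an event of vanishing probability. Together with Eq. 8, these facts give

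$$\ln M_j-G_j-N_j\to0.$$

**Step 4: The rate.** Put $\tilde S_k=\sum_{j\le k}(G_j+N_j)$ and $Q=\max_{k\le m}|\tilde S_k-k\Delta|$. Doob's inequality, applied to the two sums separately, gives $\mathbb EQ\le B\sqrt m$. By Eq. 7, the variable $\zeta=(S_m-\ln Z_{T_m})_+$ has mean at most $1$.

With probability tending to one, $|S_k-\tilde S_k|\le1$ for all $k\le m$. On that event, Lemma 2 and Eq. 7 give

$$(1-\theta)C_{T_m}\le\xi_\theta+\ln(eA)+\ln\sum_{k=0}^me^{\tilde S_k},\tag{10}$$

$$(1+\theta)C_{T_m}\ge m\Delta-Q-1-\zeta-\xi_\theta.$$

The last term of Eq. 10 is at most $m\Delta_++Q+\ln(m+1)$. Take $\theta=1/(2\sqrt m)$ and use $C_{T_m}\ge0$. The complementary event contributes $o(1)$, so the first claim follows.

**Step 5: Stalling.** For small $\lambda>0$, Step 3 gives

$$\mathbb Ee^{2\lambda G_j}\le e^{2\lambda\Delta+B\lambda^2},\qquad\mathbb E[e^{2\lambda N_j}\mid\mathcal H_j]\le e^{B\lambda^2}.$$

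By Cauchy–Schwarz, $\mathbb Ee^{\lambda\tilde S_k}\le e^{k(\lambda\Delta+B\lambda^2)}$. If $\Delta<0$, choose $\lambda\le1$ so that this exponent is negative. Subadditivity of $x^\lambda$ and Jensen's inequality give

$$\mathbb E\ln\sum_{k=0}^me^{\tilde S_k}\le\frac1\lambda\ln\sum_{k\ge0}e^{k(\lambda\Delta+B\lambda^2)}<\infty.$$

Eq. 10 with $\theta=1/2$ now bounds $\limsup_{\varepsilon\to0}\mathbb EC_{T_m}$ independently of $m$. □

## D PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Put $b=\Pr(u=1)=R(1)$, and let $u(x)$ be the quantile function of the mark. Then

$$\Delta=1-b+b\ln b+\int_b^1\ln R(u(x))\,dx.$$

The convex conjugate $R^*(x)=\sup_{z\ge0}(xz-R(z))$ lies in $[0,K]$ for $x\in[0,1]$. For $z\ge1$, the right derivative of $R$ is $\Pr(u\le z)$. Hence, for almost every $x\in(b,1)$,

$$R^*(x)=xu(x)-R(u(x)),\qquad(R^*)'(x)=u(x).$$

It follows that

$$\int_b^1\frac{R(u(x))}{x^2}\,dx=\int_b^1\Big(\frac{R^*(x)}x\Big)'dx\le K.$$

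Put $\kappa=K+e$ and integrate the inequality $\ln R\le\ln(\kappa x^2)-1+R/(\kappa x^2)$. This gives

$$\Delta\le\ln\kappa-2+\frac K\kappa+b\Big(1+\ln\frac e{\kappa b}\Big)\le\ln\kappa-2+\frac{K+e}\kappa=\ln(1+K/e).$$

For equality, let $u=1$ with probability $e/\kappa$, and otherwise let $u$ be uniform on $[e,e+2K]$. This profile is regular and has $\sup a=K$. On that interval $R(z)=(z+e)^2/(4\kappa)$, so $R(u(x))=\kappa x^2$ and every inequality above is tight. Theorem 2 completes the proof. □

*Proof of Corollary 1.* If $r_j\le\rho$ at the first token, Eq. 1 gives $\beta=1/\rho$ and the stated $c<1$. Then $z/R(z)\le1/(1-c)$. By Eq. 9 and induction, $|r_j-1|\le(2/(1-c))^{j-1}\varepsilon$ at every context, as long as the preceding bounds are at most $\rho-1$.

For small $\varepsilon$, the first $m$ iterations are therefore valid and share the profile $c\min\{z,\rho\}$. Its mark is $\rho$ with probability $c$ and $1$ otherwise. Substituting $R(1)=1-c$ and $R(\rho)=(1-c)\rho$ gives $\Delta$.

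Put $\ell=-\ln(1-c)=-K\ln(1-1/\rho)$. Then

$$\Delta/c=1+\ln\rho-\frac{\ell}{1-e^{-\ell}}$$

increases strictly from $-\infty$ to $\infty$ with $\rho$. This proves part 1.

At $K=\rho=2$, this expression is $1+\ln2-\frac43\ln4<0$. At $\rho=K\ge3$ we have $c\le19/27$, so it is at least $1+\ln3-\frac{27}{19}\ln\frac{27}8>0$. For fixed $\rho$ it tends to $-\infty$ with $K$, so $\rho_c\to\infty$. The critical equation then gives $K/\rho_c\sim\ln\rho_c$, which proves part 2.

For part 3, $\ell=\ln\ln K+o(1)$, so $(1-c)(1+\ln\rho)\to1$. Hence $\Delta=\ln\rho-\ell+o(1)$.

For SpecTr-GBV, $\Pr(u\le z)=R'(z)=(1-1/z)^{K-1}(1+(K-1)/z)$. Thus $1/u\sim\mathrm{Beta}(2,K-1)$, and the profile is regular. The logarithmic moments of this law are

$$\mathbb E\ln u=H_K-1,\qquad\mathbb E\ln(1-1/u)=-\frac1K-\frac1{K-1}.$$

They give the stated $\Delta$. It increases with $K$ and equals $-1/4$ at $K=4$ and $1/30$ at $K=5$. □

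## E PROOF OF THEOREM 3

Let $\rho_j$ be the factor in iteration $j$, so that $R(z)=(z-\rho_j)_+$. Eq. 1 gives $1\le\rho_j\le K$. Also, $\rho_j$ is at most the largest first-token ratio, since otherwise $\beta=1/\rho_j$ and $c<1$. Thus $\rho_j\le\bar K$ and $\rho_1\le1+\varepsilon$.

Put $1+\delta=(1+\varepsilon)/(1-\varepsilon)$, so that $\delta\le4\varepsilon$, and define

$$W_j(t)=\prod_{i<j}M_i(t),\qquad\Lambda_j(t)=\sum_{i<j}\rho_iW_i(t).$$

Both are nondecreasing in $t$. Induction on Eq. 6 gives

$$W_j(t)Z^{(j)}_t=(Z_t-\Lambda_j(t))_+\qquad(t\ge T_{j-1}).\tag{11}$$

For $t>T_{j-1}$, neither $W_j(t)$ nor $\Lambda_j(t)$ depends on the $t$-th token, and Eq. 11 holds for every choice of that token. Any two choices give values of $Z_t$ within a factor $1+\delta$.

**The end of an iteration.** At $t=T_j$, some choice of token gives $Z^{(j)}_t\le\rho_j$. If $\tau_j=0$, this holds because the values average to $1$. If $\tau_j\ge1$, Eq. 3 would otherwise vanish. By Eq. 11, that choice has $Z_t\le\Lambda_{j+1}(t)$. Hence

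$$Z_{T_j}\le(1+\delta)\Lambda_{j+1}(T_j).\tag{12}$$

**Later growth.** We claim that for $j\ge2$ and $t\ge T_{j-1}$,

$$W_j(t)\le\delta\Lambda_j(t)/I_j.$$

At $t=T_{j-1}$, this follows from Eqs. 11 and 12, since $I_j\le1$. For later $t$, average Eq. 11 over the last token under $p$.

- If every choice has $Z_t\ge\Lambda_j(t)$, then $W_j(t)Z^{(j)}_{t-1}=Z_{t-1}-\Lambda_j(t)\le W_j(t-1)Z^{(j)}_{t-1}$. So $W_j$ has not increased.
- Otherwise every choice has $Z_t\le(1+\delta)\Lambda_j(t)$. So $W_j(t)Z^{(j)}_{t-1}\le\delta\Lambda_j(t)$.

The claim follows by induction on $t$.

**The bound.** The claim gives $\Lambda_{j+1}\le\Lambda_j(1+\bar K\delta/I_j)$. Since $\Lambda_2=\rho_1$, Eq. 12 yields

$$Z_{T_m}\le(1+\delta)(1+\varepsilon)\prod_{j=2}^m\big(1+4\bar K\varepsilon/I_j\big).\tag{13}$$

With $y=4\bar K\varepsilon$, Lemma 1 gives

$$\mathbb E\ln(1+y/I_j)\le\int_0^1\ln(1+y/x)\,dx\le y+y\ln(1+1/y)=O\big(\bar K\varepsilon\ln(1/\varepsilon)\big).$$

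The first claim of the theorem follows from $C_{T_m}\le2\ln Z_{T_m}+2\xi_{1/2}$.

**The limit.** Fix $m$, $K$ and $u>1$. By Eq. 13, $Z_{T_m}\le u$ with probability tending to one. On this event, $T_m$ is at most the last time $J$ at which $Z_t\le u$. Ville's inequality gives $\Pr(J>t\mid Y^t)\le\min\{1,u/Z_t\}$. Eq. 14 below therefore gives $\mathbb EC_J\le2+\ln u+o(1)$.

Letting $u\downarrow1$ proves $\limsup\mathbb EC_{T_m}\le2$. The matching lower bound is $\mathbb EC_{T_1}\to2$, from Proposition 1. □

## F PROOF OF PROPOSITION 1

We first show that for $u\ge1$,

$$\mathbb E\sum_{t\ge0}d(Y^t)\min\{1,u/Z_t\}=2+\ln u+O(\varepsilon\sqrt u).\tag{14}$$

Let $\psi(x)=2-x$ for $x\le0$ and $\psi(x)=(2+x)e^{-x}$ for $x\ge0$. Then $\psi''$ is Lipschitz and $\psi'+\psi''=-\min\{1,e^{-x}\}$. The functions $\psi$, $\psi''$ and $\psi'''$ are all $O(e^{-x/2})$.

Put $x_t=\ln(Z_t/u)$. Its increments have size $O(\varepsilon)$, conditional mean $d$, and conditional second moment $2d(1+O(\varepsilon))$. Taylor's formula gives

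$$\mathbb E[\psi(x_t)-\psi(x_{t+1})\mid Y^t]=d(Y^t)\Big(\min\{1,u/Z_t\}+O\big(\varepsilon\sqrt{u/Z_t}\big)\Big).$$

By Lemma 1, $\mathbb E[Z_{t+1}^{-1/2}\mid Y^t]\le(1-d(Y^t)/10)Z_t^{-1/2}$. Hence $\mathbb E\sum_td(Y^t)Z_t^{-1/2}\le10$ and $\mathbb E\psi(x_t)\to0$. Summing over $t$ proves Eq. 14.

For a ratio verifier, $\Pr(\tau\ge t\mid Y^t)=a(Z_t)/Z_t$ when $t\ge1$. Therefore

$$\mathbb EC_{T_1}=\mathbb E\sum_{t\ge0}d(Y^t)\,a(Z_t)/Z_t+O(\varepsilon^2).$$

For a regular profile, average Eq. 14 over the mark. For $\rho^*$, apply it with $u=\rho^*\in[1,1+\varepsilon]$.

For block verification, the recursion for $w_t$ gives $w_t=Z_t/\max_{s\le t}Z_s$. Let $U$ be an independent uniform variable, and let $\sigma$ be the first time at which $Z_t>1/U$. Then

$$\mathbb EC_{T_1}=\mathbb E\sum_{t\ge0}\frac{d(Y^t)}{\max_{s\le t}Z_s}=\mathbb EC_\sigma.$$

Optional stopping gives $\mathbb EC_{\sigma\wedge n}=\mathbb E\ln Z_{\sigma\wedge n}\le1+\varepsilon$. The martingale of Lemma 2, stopped at $\sigma$, is thus bounded in $L^2$, so $\mathbb EC_\sigma=\mathbb E\ln Z_\sigma$. This lies in $[1,1+\varepsilon]$, because $0\le\ln Z_\sigma+\ln U\le\varepsilon$. The target is unchanged, so the same argument applies to every iteration. □
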